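\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bj}{{\bf j}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bX}{{\bf X}}
\newcommand{\one}{{\bf 1}}
\newcommand{\zero}{{\bf 0}}
\def\a{\alpha}
\def\d{\delta}
\def\e{\varepsilon}
\def\g{\gamma}
\def\G{\Gamma}
\def\l{\lambda}
\def\s{\sigma}
\newcommand{\halmos}{\hfill $\Box$\medskip}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}

\begin{document}

\title{On pairwise $\a$-covariances, the $\a$-covariance matrix and
memory of symmetric stable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric $\a$-stable vector, $0<\a<2$, has two analogs of the
covariance matrix: its $\a$-covariance matrix and the matrix of the
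$\a$-covariances of its pairs of coordinates. We prove that, as a
quadratic form, the first is at most twice the second, and we find
the best constant in every dimension. We also obtain inequalities
which replace the formula for the variance of a sum.

We then show that the partial sums of a stationary symmetric
$\a$-stable sequence or field with summable $\a$-covariances,
normalized as in the independent case, converge in finite-dimensional
distributions to a multiple (possibly zero) of the L\'evy motion or
sheet. Neither association nor mixing is assumed. For $1<\a<2$ and
stable linear processes with non-negative filters we find, up to its
endpoints, the range of the memory parameter compatible with
$\a$-covariances of order $n^{-\g}$, $0<\g<1$.
\end{abstract}

\section{Introduction}

Much of the usefulness of covariance comes from the fact that it is
computed from pairs of random variables, yet gives information about
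any number of them. The covariances of the pairs $(X_i,X_j)$ form the
covariance matrix of the vector $(X_1,\dots,X_n)$, and this matrix
gives the variance of every linear combination. This is why the
covariance function of a stationary sequence governs the growth of
its partial sums.

When the variance is infinite, this passage from pairs to vectors is
no longer automatic. Throughout the paper $0<\a<2$. For a symmetric
$\a$-stable ($S\a S$) random variable $Y$ we denote by $\|Y\|_\a$ its
scale parameter, so that $Ee^{itY}=\exp(-\|Y\|_\a^\a|t|^\a)$. The
spectral measure of an $S\a S$ vector $\bX=(X_1,\dots,X_n)$ is the
unique finite symmetric measure $\G$ on the Euclidean unit sphere
$\Sp^{n-1}$ such that
$$
\Big\|\sum_{i=1}^nt_iX_i\Big\|_\a^\a
=\int_{\Sp^{n-1}}|(\bt,\bs)|^\a\,\G(d\bs),\qquad \bt\in\R^n.
$$
Paulauskas \cite{P76}, \cite{P13} defined the $\a$-covariance
$\rho(X_1,X_2)$ of a bivariate vector as the integral of $s_1s_2$
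with respect to its spectral measure, and defined the $\a$-covariance
matrix of an $n$-dimensional vector in the same way. Thus two
matrices are attached to $\bX$:
$$
\Lambda=\Big(\int_{\Sp^{n-1}}s_is_j\,\G(d\bs)\Big)_{i,j\le n},
\qquad
R=\big(\rho(X_i,X_j)\big)_{i,j\le n}
$$
(we do not normalize the spectral measures). For $\a=2$ they would
coincide. For $\a<2$ they differ: $R$ is determined by the bivariate
marginal laws, while each entry of $\Lambda$ depends on the law of
the whole vector.

We ask whether $R$ still controls $\Lambda$, and with it the sums of
the coordinates, uniformly in the dimension. The answer is positive.
Theorem \ref{thm1} states that $C_nR-\Lambda$ is non-negative
definite, where $C_n<2$ is an explicit constant which cannot be
improved. Theorem \ref{thm2} states that, for $0\le\theta\le1$,
$$
\Big\|\sum_iX_i\Big\|_\a^\a\le
C\Big(\sum_i\|X_i\|_\a^\a\Big)^{1-\theta}
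\Big(\sum_{i,j}\rho(X_i,X_j)\Big)^{\theta}
$$
holds for all $S\a S$ vectors, with $C$ independent of the dimension,
if and only if $\a-1\le\theta\le\a/2$. As $\a\to2$, this interval
shrinks to $\theta=1$, the exponent in the formula for the variance
of a sum.

These inequalities connect the two subjects of \cite{P13}. There (see
also \cite{P16}) the memory of a stationary sequence is defined by
the growth of its partial sums, and its relation to the
$\a$-covariances is left as a problem. Later the $\a$-covariance,
renamed spectral covariance, was computed for several classes of
processes and fields \cite{DP14}, \cite{DP17}. The closest general
results known to us concern associated variables. Dabrowski and
Jakubowski \cite{DJ} obtained a stable limit for associated jointly
stable sequences with summable $\a$-covariances, and Damarackas and
Paulauskas \cite{DP17} extended this to associated fields. Without
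association, general stable limit theorems such as those of
\cite{DH}, \cite{BJMW} use mixing and anti-clustering conditions.
(In \cite{MORS} a different measure of dependence is compared with a
different notion of memory.)

We show that for $S\a S$ sequences and fields summability alone is
enough, if a degenerate limit is allowed. We also find the best bound
for the growth exponent of partial sums in terms of sums of
$\a$-covariances. Finally, let $1<\a<2$ and $0<\g<1$. We show that an
$S\a S$ linear process with a non-negative filter and
$\a$-covariances of order $n^{-\g}$ can have long memory if and only
if $\g<1/(3-\a)$. For the power filters considered in \cite{P13} the
threshold is the smaller number $\a-1$.

Section 2 compares the two matrices, and Section 3 deals with sums.
Memory is studied in Section 4. Section 5 contains two extensions and
two open questions.

\section{$\a$-covariance matrix and pairwise $\a$-covariances}

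We write $x_+=\max(x,0)$ and
$$
p=1-\frac\a2\in(0,1),\qquad p!=\int_0^\infty u^pe^{-u}du,\qquad
V(x,y)=\frac{xy}{(x^2+y^2)^{p}},\quad V(0,0)=0 .
$$
The function $V$ is continuous. By $\e,\e_i$ we denote independent
$S\a S$ variables with scale parameter 1, and by $c,C$ positive
constants which may change from line to line.

Every countable $S\a S$ family can be represented in distribution as
$X_k=\int_Ef_k\,dM$, where $M$ is an $S\a S$ random measure with a
control measure $m$ \cite{ST}. Then (see \cite[Section 3]{P13})
\begin{equation}\label{repr}
\Big\|\sum_kt_kX_k\Big\|_\a^\a=\int_E\Big|\sum_kt_kf_k\Big|^\a dm,
\qquad \rho(X_k,X_l)=\int_EV(f_k,f_l)\,dm .
\end{equation}
For a vector one may take $E=\Sp^{n-1}$, $m=\G$ and $f_k(\bs)=s_k$.

Let $w(du)=(p/p!)\,u^{p-1}du$ on $(0,\infty)$. With $(p)_0=1$ and
$(p)_k=p(p+1)\cdots(p+k-1)$ we have
\begin{equation}\label{laplace}
\int u^ke^{-au}\,w(du)=(p)_k\,a^{-p-k},\qquad a>0.
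\end{equation}
In particular,
\begin{equation}\label{gram}
V(x,y)=\int\phi_x\phi_y\,dw,\qquad\mbox{where }\ \phi_x(u)=xe^{-ux^2},
\end{equation}
so $R$ is non-negative definite. Put
$$
C_n=\Big(\frac2n\Big)^p\ \prod_{k=1}^{n-1}\Big(1+\frac pk\Big),
\qquad C_\infty=\frac{2^p}{p!}.
$$
Since $(1+1/n)^p\le1+p/n$, the sequence $C_n$ increases, and by the
product formula for the gamma function its limit is $C_\infty$.
Log-convexity of the gamma function gives $(1+p)^{p-1}\le p!\le1$,
whence $C_\infty<2$. Also $C_\infty\to1$ as $\a\to2$.

\begin{teo}\label{thm1}
For every $S\a S$ vector in $\R^n$ and every $\bt\in\R^n$,
$$
\bt^T\Lambda\bt\le C_n\,\bt^TR\,\bt .
$$
For each $n$ and $\a$ the constant $C_n$ is the best possible. Thus
$C_\infty$ is the best constant valid in all dimensions.
\end{teo}

The theorem rests on the following inequality.

\begin{prop}\label{prop1}
Let $0<p<1$. For all positive $\l_1,\dots,\l_n$ and real
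$y_1,\dots,y_n$,
\begin{equation}\label{cauchy}
\Big(\sum_iy_i\Big)^2\le C_n\Big(\sum_i\l_i\Big)^p
\sum_{i,j}\frac{y_iy_j}{(\l_i+\l_j)^p},
\end{equation}
and $C_n$ cannot be replaced by a smaller number.
\end{prop}

By (\ref{laplace}), this bounds the value at zero of the exponential
sum $\sum y_ie^{-\l_iu}$ by its norm in $L^2(w)$. The case $p=1$ is
classical: the entries of the inverse of the Cauchy matrix
$((\l_i+\l_j)^{-1})$ add up to $2\sum\l_i$, see \cite{Grinberg} and
\cite[Lemma 12.4]{Erdelyi}. We have not found the case $p<1$ in the
literature.

We use two standard tools of random matrix theory. For $a\in\R^n$ let
$D_a={\rm diag}(a)$ and $\Delta(a)=\prod_{i<j}(a_j-a_i)$, and let
$$
I_a(u)=\int\exp\{-{\rm tr}(D_aUD_uU^*)\}\,dU,
$$
where $dU$ is the Haar probability measure on the group of unitary
$n\times n$ matrices. The Harish-Chandra--Itzykson--Zuber formula
\cite{IZ} says that
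\begin{equation}\label{hciz}
\det[e^{-a_iu_j}]=\kappa_n\Delta(a)\Delta(u)I_a(u),
\end{equation}
where $\kappa_n\ne0$ depends only on $n$. Andr\'eief's identity says
that, for a measure $\mu$ and functions with
$g_ih_k\in L^1(\mu)$,
$$
\int\det[g_i(u_j)]\det[h_k(u_j)]\,\mu^{\otimes n}(du)
=n!\,\det\Big[\int g_ih_k\,d\mu\Big].
$$
These tools and the product formula (\ref{product}) below are used
together in the study of sums of Hermitian matrices, see \cite{KR}.

\medskip
{\it Proof of Proposition \ref{prop1}.} The case $n=1$ is an
equality, so let $n\ge2$. By homogeneity and continuity we may assume
that the $\l_i$ are distinct and $\sum\l_i=1$. The matrix
$K=((\l_i+\l_j)^{-p})$ is the Gram matrix in $L^2(w)$ of the linearly
independent functions $e^{-\l_iu}$. Hence it is positive definite,
and the maximum of $(\sum y_i)^2/y^TKy$ equals $\one^TK^{-1}\one$,
where $\one=(1,\dots,1)^T$. We shall write this number as an average
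of quantities not exceeding $C_n$.

{\it Step 1.} For a symmetric function $\Psi$ on $[0,\infty)^n$ put
$$
Z(\Psi)=\int\Psi\,dw^{\otimes n},\qquad
Z_0(\Psi)=n\int\Psi(0,u_2,\dots,u_n)\,dw^{\otimes(n-1)}.
$$
Let $\Psi=\det[g_i(u_j)]\det[h_k(u_j)]$ and $G=(\int g_ih_k\,dw)$.
Apply Andr\'eief's identity to $w$ with an atom of mass $z$ added at
$0$. Since $\Psi$ vanishes when two coordinates coincide, we get
$$
Z(\Psi)+zZ_0(\Psi)=n!\,\det\big(G+z\,g(0)h(0)^T\big).
$$
Therefore, if $Z(\Psi)\ne0$, then $G$ is invertible and
\begin{equation}\label{ratio}
Z_0(\Psi)/Z(\Psi)=h(0)^TG^{-1}g(0).
\end{equation}

{\it Step 2.} For $a\in(0,\infty)^n$ let
$\Psi_a(u)=\Delta(u)^2I_a(u)$ and $F(a)=Z_0(\Psi_a)/Z(\Psi_a)$. We
have $0<I_a(u)\le\exp(-\min_ia_i\sum_ju_j)$ on $[0,\infty)^n$. Hence
$0<Z(\Psi_a)<\infty$, and $F$ is continuous by dominated convergence.
We claim that
\begin{equation}\label{F}
F(a)=\prod_{k=1}^{n-1}\Big(1+\frac pk\Big)\,
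E\Big(\sum_i\zeta_ia_i\Big)^p,
\end{equation}
where $\zeta$ is uniformly distributed on the simplex
$\{\zeta_i\ge0,\ \sum\zeta_i=1\}$.

It suffices to consider distinct $a_i$. Take $g_i(u)=e^{-a_iu}$ and
$h_k(u)=u^k$, $0\le k\le n-1$. By (\ref{hciz}) the corresponding
$\Psi$ is a non-zero multiple of $\Psi_a$. So (\ref{ratio}) gives
$F(a)=v_0$, where $v=(v_0,\dots,v_{n-1})^T$ solves $Gv=\one$. By
(\ref{laplace}) this system can be written as
$$
\sum_{k=0}^{n-1}(p)_k\,v_k\,a_i^{n-1-k}=a_i^{n-1+p},\qquad
i=1,\dots,n.
$$
Thus $v_0$ is the coefficient of $x^{n-1}$ in the polynomial
interpolating $f(x)=x^{n-1+p}$ at the points $a_i$, that is, the
divided difference of $f$ at these points. By the Hermite--Genocchi
formula it equals $Ef^{(n-1)}(\sum\zeta_ia_i)/(n-1)!$, which is
(\ref{F}).

Since $E\zeta_i=1/n$ and $p<1$, Jensen's inequality gives
\begin{equation}\label{jensen}
F(a)\le F(2/n,\dots,2/n)=C_n\qquad\mbox{whenever }\ \sum_ia_i=2.
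\end{equation}

{\it Step 3.} For a unitary matrix $W$ let $a(W)$ be the ordered
vector of eigenvalues of $D_\l+WD_\l W^*$. Its coordinates lie
between $2\min\l_i$ and $2\max\l_i$, and their sum is $2$. By the
invariance of the Haar measure,
\begin{equation}\label{product}
\int I_{a(W)}(u)\,dW=
\iint e^{-{\rm tr}((D_\l+WD_\l W^*)UD_uU^*)}\,dW\,dU=I_\l(u)^2 .
\end{equation}
Now take $g_i(u)=h_i(u)=e^{-\l_iu}$, so that $G=K$. By (\ref{hciz})
and (\ref{product}) the corresponding $\Psi$ is a positive multiple
of $\int\Psi_{a(W)}\,dW$. From (\ref{ratio}) and Tonelli's theorem,
$$
\one^TK^{-1}\one=
\frac{\int F(a(W))\,Z(\Psi_{a(W)})\,dW}{\int Z(\Psi_{a(W)})\,dW}.
$$
By (\ref{jensen}) this is at most $C_n$. If
$\l\to(1/n,\dots,1/n)$, then $a(W)\to(2/n,\dots,2/n)$ uniformly in
$W$, and so $\one^TK^{-1}\one\to C_n$. \halmos

{\it Proof of Theorem \ref{thm1}.} Apply (\ref{cauchy}) with
$\l_i=s_i^2$ and $y_i=t_is_i$. We obtain
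\begin{equation}\label{pointwise}
(\bt,\bs)^2\le C_n\Big(\sum_is_i^2\Big)^p\sum_{i,j}t_it_jV(s_i,s_j),
\end{equation}
first when all $s_i\ne0$, and then for all $\bs\in\R^n$ by
continuity. Integration with respect to $\G$ proves the inequality.
For $\bX=\bs\e$ with a fixed $\bs\in\Sp^{n-1}$ the inequality of the
theorem is (\ref{pointwise}) itself. Taking $s_i=\sqrt{\l_i}$ and
$t_i=y_i/s_i$, we see that the constant is the best possible. \halmos

For $n\ge2$ there is no reverse inequality. If $\bX=\bs\e$ with
distinct positive $s_i$, then $\Lambda$ has rank one, while $R$ is
positive definite.

\section{Sums of stable random variables}

For an $S\a S$ vector $\bX$ in $\R^n$ with spectral measure $\G$ put
$$
N=\sum_i\|X_i\|_\a^\a,\qquad Q=\sum_{i,j}\rho(X_i,X_j)\ge0.
$$

\begin{teo}\label{thm2}
{\rm (i)} For every $\bt\in\R^n$,
\begin{equation}\label{lincomb}
\Big\|\sum_it_iX_i\Big\|_\a^2\le
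C_n\,\G(\Sp^{n-1})^{2/\a-1}\sum_{i,j}t_it_j\rho(X_i,X_j),
\end{equation}
and the constant $C_n$ is the best possible. Moreover,
$\G(\Sp^{n-1})\le N$.

{\rm (ii)} If $(\a-1)_+\le\theta\le\a/2$, then
\begin{equation}\label{bien}
\Big\|\sum_iX_i\Big\|_\a^\a\le4\,N^{1-\theta}Q^\theta .
\end{equation}
For any other $\theta\in[0,1]$, no constant in place of $4$ makes
{\rm (\ref{bien})} true for all $n$ and all $\bX$.
\end{teo}

{\it Proof of Theorem \ref{thm2}.} By H\"older's inequality the left
side of (\ref{lincomb}) is at most
$\G(\Sp^{n-1})^{2/\a-1}\bt^T\Lambda\bt$, with equality for
$\bX=\bs\e$. Also $\sum|s_i|^\a\ge1$ on the sphere. So (i) follows
from Theorem \ref{thm1} and its proof.

It is enough to prove (\ref{bien}) at the two ends of the interval
and to take geometric means. For $\theta=\a/2$ it follows from (i).
For $\a\le1$ and $\theta=0$ it follows from
$|\sum x_i|^\a\le\sum|x_i|^\a$.

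Let $\a>1$ and $\theta=\a-1$. For $x\in\R^n$ put
$$
\Phi=\sum_i\phi_{x_i},\qquad N_x=\sum_i|x_i|^\a,\qquad
Q_x=\sum_{i,j}V(x_i,x_j)=\int\Phi^2dw .
$$
Let $T>0$. Since $w((0,T])=T^p/p!\ge T^p$, there is $u\in(0,T]$ with
$\Phi(u)^2\le Q_xT^{-p}$. Using $1-e^{-v}\le v^{(\a-1)/2}$ for
$v\ge0$, we get
$$
\Big|\sum_ix_i\Big|\le|\Phi(u)|+\sum_i|x_i|\big(1-e^{-ux_i^2}\big)
\le Q_x^{1/2}T^{-p/2}+N_xT^{(\a-1)/2}.
$$
If $Q_x>0$, choose $T^{\a/4}=Q_x^{1/2}/N_x$, which makes the two
terms equal. If $Q_x=0$, let $T\to0$. In both cases
$$
\Big|\sum_ix_i\Big|^\a\le2^\a N_x^{2-\a}Q_x^{\a-1}.
$$
It remains to put $x_i=f_i$, to integrate with respect to $m$, and to
apply H\"older's inequality.

Two examples give the last assertion. If all $X_i=\e$, the two sides
of (\ref{bien}) are of orders $n^\a$ and $n^{1+\theta}$, so
$\theta\ge\a-1$ is necessary. Next, let $X_1=(1+\eta)\e$ and
$X_2=-\e$. The left side equals $\eta^\a$. The quantity $Q$ is a
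mixed second difference of $V$, which is smooth on $[1,2]^2$, so
\begin{equation}\label{close}
Q=\int(\phi_{1+\eta}-\phi_1)^2dw\le C\eta^2,\qquad 0<\eta\le1 .
\end{equation}
Letting $\eta\to0$ shows that $\theta\le\a/2$ is necessary. \halmos

\section{$\a$-covariances and memory}

\subsection{Processes and fields with summable $\a$-covariances}

Let $X_\bk$, $\bk\in\Z^r$, be a stationary $S\a S$ field, $r\ge1$,
and let $\rho_\bk=\rho(X_\zero,X_\bk)$. Operations on vectors and
inequalities between them are understood coordinatewise. For
$\bn\ge\one$ and $\bt\in[0,\infty)^r$ put $|\bn|=n_1\cdots n_r$ and
$$
S_\bn(\bt)=\sum_{\one\le\bk\le\bn\bt}X_\bk,\qquad
Q_\bn=\sum_{\one\le\bj,\bk\le\bn}\rho_{\bk-\bj}.
$$
The L\'evy sheet (for $r=1$, the L\'evy motion) is
$L(\bt)=M_0((\zero,\bt])$, where $M_0$ is the $S\a S$ random measure
with Lebesgue control measure.

\begin{teo}\label{thm3}
Suppose that $\sup_\bn Q_\bn/|\bn|<\infty$; this holds, in
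particular, if $\sum_\bk|\rho_\bk|<\infty$. Then there is $\s\ge0$
such that, as $\min_in_i\to\infty$, the finite-dimensional
distributions of $|\bn|^{-1/\a}S_\bn(\bt)$ converge to those of
$\s L(\bt)$. Moreover,
\begin{equation}\label{sigma}
\s^2\le C_\infty\|X_\zero\|_\a^{2-\a}\liminf Q_\bn/|\bn| .
\end{equation}
\end{teo}

We discard the small jumps and group the large ones into clusters, a
scheme familiar from \cite{DH}. The $\a$-covariances enter through
identity (\ref{damped}) below, by which they are proportional to the
ordinary covariances of suitably damped jumps.

\medskip
{\it Proof of Theorem \ref{thm3}.} Let $\psi$ be a finite linear
combination of indicators of boxes $(\zero,\bt]$, and let
$$
b_\bk=\psi(\bk/\bn),\qquad
A_\bn(\psi)=|\bn|^{-1}\Big\|\sum_\bk b_\bk X_\bk\Big\|_\a^\a .
$$
By the Cram\'er--Wold device we have to prove that
$A_\bn(\psi)\to\s^\a\int|\psi|^\a$. Then (\ref{sigma}) follows from
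Theorem \ref{thm2}(i). Choose an integer $T$ such that $\psi$
vanishes outside $D=(0,T]^r$, and let $D_\bn=\{\bk:\bk/\bn\in D\}$.
The square root of a non-negative quadratic form is a seminorm, so
the assumption gives
\begin{equation}\label{form}
\sum_{\bj,\bk}b_\bj b_\bk\rho_{\bk-\bj}\le C|\bn| .
\end{equation}
In this proof $C$ does not depend on $\bn$ or on the parameter
$\eta$ introduced below.

On $E\times\R$ consider the functions $x_\bk(e,v)=vf_\bk(e)$ and the
measure $\nu=m\times c|v|^{-1-\a}dv$, where $c$ is chosen so that
$$
\Big\|\sum_\bk t_\bk X_\bk\Big\|_\a^\a=
\Big[\sum_\bk t_\bk x_\bk\Big]^2,\qquad
[Y]:=\Big(\int(1-\cos Y)\,d\nu\Big)^{1/2}.
$$
For a finite set $B$, the image of $\nu$ under $(x_\bk)_{\bk\in B}$
is, outside the origin, the L\'evy measure of $(X_\bk)_{\bk\in B}$.
Hence it does not change when $B$ is shifted. Since
$[Y]=\sqrt2\,\|\sin(Y/2)\|_{L^2(\nu)}$, we have
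$\big|[Y+Y']-[Y]\big|\le[Y']$.

For $0<\eta<1$ write $x=g(x)+q(x)+h(x)$, where
$g(x)=xe^{-x^2/\eta^2}$, the function $q$ vanishes for $|x|>\eta^2$,
and $h$ vanishes for $|x|\le\eta^2$. Integration in $v$ and
(\ref{repr}) give
\begin{equation}\label{damped}
\int g(x_\bj)g(x_\bk)\,d\nu=c_\a\,\eta^{2p}\rho_{\bk-\bj},
\end{equation}
where $c_\a$ depends only on $\a$. Also $|q(x)|\le|x|^3/\eta^2$, so
$\int|q(x_\bk)|\,d\nu\le C\eta^{4p}$. From (\ref{form}) and
$1-\cos y\le\min(y^2,|y|)$ we get
$$
\Big[\sum b_\bk g(x_\bk)\Big]^2\le C\eta^{2p}|\bn|,\qquad
\Big[\sum b_\bk q(x_\bk)\Big]^2\le C\eta^{4p}|\bn| .
$$
Therefore, with
$A_{\bn,\eta}(\psi)=|\bn|^{-1}[\sum b_\bk h(x_\bk)]^2$,
\begin{equation}\label{approx}
\big|A_\bn(\psi)^{1/2}-A_{\bn,\eta}(\psi)^{1/2}\big|\le C\eta^p .
\end{equation}

Fix $\eta$ and let $J=\{\bj:|x_\bj|>\eta^2\}$. The integrand in
$A_{\bn,\eta}$ vanishes if $J\cap D_\bn$ is empty. Otherwise we
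multiply it by $1=\sum_{\bk\in J\cap D_\bn}1/\#(J\cap D_\bn)$, and we
shift the indices by $\bk$ in the $\bk$-th term. Writing the sum over
$\bk$ as an integral, with $\bk=\lceil\bn\bu\rceil$, we obtain
$$
A_{\bn,\eta}(\psi)=\int_D\int_{\{|x_\zero|>\eta^2\}}
\frac{1-\cos\sum_{\bj\in J}b_{\bk+\bj}h(x_\bj)}
{\#(J\cap(D_\bn-\bk))}\,d\nu\,d\bu .
$$
The domain has finite measure and the integrand is at most $2$.
Almost every $\bu$ is an interior point of $D$ near which $\psi$ is
constant. For such $\bu$ and each fixed $\bj$ we eventually have
$\bj\in D_\bn-\bk$ and $b_{\bk+\bj}=\psi(\bu)$. In particular, the
integrand tends to zero where $J$ is infinite. By dominated
convergence $A_{\bn,\eta}(\psi)\to\int_DH_\eta(\psi(\bu))\,d\bu$,
where
$$
H_\eta(z)=\int_{\{|x_\zero|>\eta^2,\ \#J<\infty\}}
\frac{1-\cos\big(z\sum_{\bj\in J}h(x_\bj)\big)}{\#J}\,d\nu
$$
does not depend on $\psi$. By (\ref{approx}), $A_\bn(\psi)$ has a
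finite limit, and
$$
\lim_\bn A_\bn(\psi)=\lim_{\eta\to0}\int_DH_\eta(\psi(\bu))\,d\bu .
$$
Let $\s^\a$ be this limit for the indicator of $(0,1]^r$. Taking $z$
times this indicator, we see that $H_\eta(z)\to\s^\a|z|^\a$ for every
real $z$. Since $\psi$ takes finitely many values, the limit equals
$\s^\a\int|\psi|^\a$. \halmos

For symmetric stable laws, Theorem \ref{thm3} removes the assumption
of association from the results of \cite{DJ} and \cite{DP17}
mentioned in the introduction. Even ergodicity is not needed. The
theorem would be false for $\a=2$. For a Gaussian sequence whose
spectral density is bounded but oscillates slowly near zero, the
variance of the sum of $n$ terms divided by $n$ is bounded and need
not converge.

If the $\a$-covariances are summable and $\sum\rho_\bk=0$, then
$\s=0$ by (\ref{sigma}), as in the case of finite variance. The
converse fails. For $X_k=2\e_k-\e_{k-1}-\e_{k-2}$ we have $\s=0$,
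while $\sum\rho_k=\int(\phi_2-2\phi_1)^2dw>0$.

\subsection{Bounds for the memory parameter}

From now on $r=1$ and $S_n=X_1+\dots+X_n$. Following \cite{P13}, we
say that a sequence has long memory with parameter $\d>0$ if the
finite-dimensional distributions of $n^{-1/\a-\d}S_{[nt]}$ converge
to those of a non-degenerate linear fractional stable motion. (The
slowly varying factor allowed in \cite{P13} will not be needed.) For
an arbitrary stationary $S\a S$ sequence we use the exponent
$$
\bar\d=\limsup_{n\to\infty}\frac{\ln\|S_n\|_\a}{\ln n}-\frac1\a ,
$$
which equals the memory parameter of \cite{P13} whenever the latter
is defined. By a linear process we mean
$X_k=\sum_{j\ge0}c_j\e_{k-j}$ with $\sum|c_j|^\a<\infty$, and we put
$c_j=0$ for $j<0$. For such a process (\ref{repr}) and (\ref{gram})
give
\begin{equation}\label{linear}
\rho_n=\sum_jV(c_j,c_{j+n}),\quad
\|S_n\|_\a^\a=\sum_I\Big|\sum_{j\in I}c_j\Big|^\a,\quad
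Q_n=\sum_I\int\Big(\sum_{j\in I}\phi_{c_j}\Big)^2dw,
\end{equation}
where $I$ runs over all sets of $n$ consecutive integers.

With finite variance, $Q_n$ of order $n^{1+2d}$ would mean that the
memory parameter is $d$. The next theorem shows what remains of this.

\begin{teo}\label{thm4}
Let $-1/2\le d<1/2$. Put $\d^*=d$ if $d\le0$, and
$\d^*=2d(1-1/\a)_+$ if $d>0$. Every stationary $S\a S$ sequence with
$Q_n=O(n^{1+2d})$ satisfies $\|S_n\|_\a=O(n^{1/\a+\d^*})$. The
supremum of $\bar\d$ over these sequences equals $\d^*$.
\end{teo}

{\it Proof of Theorem \ref{thm4}.} The bound is (\ref{bien}) with
$\theta=\a/2$ if $d\le0$, and with $\theta=(\a-1)_+$ if $d>0$. For
$d>0$ and $\a\le1$ it is attained by independent variables. For $d>0$
and $\a>1$ the last assertion follows from the examples of Theorem
\ref{thm5}(i) below, with $\g=1-2d$.

Let $d\le0$. For $l\ge1$ put $L=2^l$ and $\eta=L^d$. Let $X^{(l)}$ be
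the linear process whose only non-zero coefficients are
$$
c_0=1+\eta,\qquad c_1=-1,\qquad c_L=-1-\eta,\qquad c_{L+1}=1 .
$$
Take these processes independent and put $X=\sum_ll^{-2/\a}X^{(l)}$.
Both $Q_n$ and $\|S_n\|_\a^\a$ are the sums, with weights $l^{-2}$,
of the same quantities for the processes $X^{(l)}$.

In (\ref{linear}), at most four sets $I$ split one of the pairs
$\{0,1\}$, $\{L,L+1\}$. Of the other sets, $2(\min(n,L)-1)$ contain
exactly one pair, and the rest contribute nothing. By (\ref{close}),
uniformly in $l$,
$$
Q_n^{(l)}\le C\big(1+L^{2d}\min(n,L)\big)\le Cn^{1+2d}.
$$
So $Q_n=O(n^{1+2d})$. For $n=2^l$ we have
$\|S_n\|_\a^\a\ge l^{-2}(n-1)n^{\a d}$, and hence $\bar\d=d$. \halmos

\subsection{Non-negative kernels and filters}

We write $a_n\simeq b_n$ if $a_n/b_n$ lies between two positive
constants for all large $n$. For $1<\a<2$ and $0<\g<1$ put
$$
\d_0=\Big(1-\frac{1+\g}\a\Big)_+,\quad
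\d_1=(1-\g)\Big(1-\frac1\a\Big),\quad
\mu=\frac{1-(3-\a)\g}2,\quad \d_2=\min(\d_1,\mu_+).
$$
Elementary calculations show that $\d_0<\d_1$, that $\d_0<\d_2$ if
$\mu>0$, and that
\begin{equation}\label{tau}
\a(\d_1-\mu)=(2-\a)\tau,\qquad\mbox{where }\
\tau=\frac{(1+\a)\g-1}2 .
\end{equation}
Thus the formula for $\d_2$ changes at $\g=1/(1+\a)$ and at
$\g=1/(3-\a)$.

\begin{teo}\label{thm5}
Let $1<\a<2$ and $0<\g<1$, and consider stationary $S\a S$ sequences
with $\rho_n\simeq n^{-\g}$.

{\rm (i)} If the sequence has a representation with all $f_k\ge0$,
then $\d_0\le\bar\d\le\d_1$. For every $\d\in(\d_0,\d_1)$ there is
such a sequence having long memory with parameter $\d$.

{\rm (ii)} If the sequence is a linear process with all $c_j\ge0$,
then $\d_0\le\bar\d\le\d_2$. For every $\d\in(\d_0,\d_2)$ there is
such a process having long memory with parameter $\d$.
\end{teo}

{\it Proof of Theorem \ref{thm5}.} {\it Step 1: the bounds in
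{\rm (i)}.} We have $Q_n\simeq n^{2-\g}$, so (\ref{bien}) with
$\theta=\a-1$ gives $\bar\d\le\d_1$. For $x_1,\dots,x_n\ge0$,
$$
\sum_ix_i^\a\le\Big(\sum_ix_i\Big)^\a,\qquad
\sum_{i,j}V(x_i,x_j)\le\Big(\sum_ix_i^{\a/2}\Big)^2
\le n^{2-\a}\Big(\sum_ix_i\Big)^\a .
$$
Hence $\|S_n\|_\a^\a\ge\max(n\|X_0\|_\a^\a,\ n^{\a-2}Q_n)$, and
$\bar\d\ge\d_0$. Both bounds apply also in case (ii).

{\it Step 2: the upper bound in {\rm (ii)}.} We must show that
$\bar\d\le\mu_+$. By Step 1 and (\ref{tau}) we may assume that
$\tau>0$. Fix $i$ with $c_i>0$. The filter is bounded, so
$\rho_n\ge V(c_i,c_{i+n})\ge c\,c_{i+n}$. Therefore
$c_j\le Cj^{-\g}$ for $j\ge1$, and for $L<j,k\le2L$ we have
$c_jc_k\le CL^{-(2-\a)\g}V(c_j,c_k)$. Consequently
$$
\Big(\sum_{L<j\le2L}c_j\Big)^2\le
CL^{-(2-\a)\g}\sum_{|k|<L}\rho_k\le CL^{2\mu},
\qquad
\sum_{L<j\le2L}c_j^\a\le CL^{\mu-(\a-1)\g}=CL^{-\tau}.
$$
Summing over dyadic blocks, we get for $n\ge2$
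$$
\sum_{j\le n}c_j\le Cn^{\mu_+}\ln n,\qquad
\sum_{j>n}c_j^\a\le Cn^{-\tau}.
$$
Write $S_n=S_n'+S_n''$ according to the parts $j\le n$ and $j>n$ of
the filter. By Minkowski's inequality
$\|S_n'\|_\a\le Cn^{1/\a+\mu_+}\ln n$. Since $V\ge0$ on
$[0,\infty)^2$, the $\a$-covariances of the second part do not exceed
those of the whole process. So (\ref{bien}) and (\ref{tau}) give
$$
\|S_n''\|_\a^\a\le Cn^{(1-\tau)(2-\a)+(2-\g)(\a-1)}
=Cn^{1+\a\d_1-(2-\a)\tau}=Cn^{1+\a\mu}.
$$
Thus $\bar\d\le\mu_+$.

{\it Step 3: the examples in {\rm (i)}.} We thin a power filter at
random, keeping its mean. Given $\d\in(\d_0,\d_1)$, put
$$
b=\frac{1-\g-2\d}{2-\a}>0,\qquad \kappa=1-\d-b .
$$
Then $2\kappa+\a b=1+\g$, and $\d_0<\d<\d_1$ implies $0<\kappa<\g$.
In particular, $\kappa+\a b>1$. On an auxiliary probability space
$(\Omega',P')$, with expectation $E'$, take independent variables
$\xi_j\in\{0,1\}$ with $P'(\xi_j=1)=j^{-\kappa}$. Put
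$c_j=\xi_jj^{-b}$ for $j\ge1$ and $c_j=0$ for $j\le0$. Then
$E'c_j=j^{\d-1}$ for $j\ge1$, and $\sum_jE'c_j^\a<\infty$.

Let $m$ be the product of $P'$ and the counting measure on $\Z$, and
let $f_k(\omega,i)=c_{k-i}(\omega)$. This defines a stationary
$S\a S$ sequence with $\rho_n=E'Y_n$, where
$Y_n=\sum_jV(c_j,c_{j+n})$. For $0<y\le x$,
\begin{equation}\label{Vbound}
2^{-p}x^{\a-1}y\le V(x,y)\le x^{\a-1}y .
\end{equation}
Hence
$$
E'Y_n\simeq\sum_{j\ge1}j^{-\kappa-(\a-1)b}(j+n)^{-\kappa-b}
\simeq n^{-\g},
$$
because $\kappa+(\a-1)b$ and $\kappa+b$ lie in $(0,1)$ and add up to
$1+\g$.

Write $c_j=E'c_j+z_j$. The first term gives the linear process with
filter $j^{\d-1}$ and innovations $M(\Omega'\times\{i\})$. Since
$0<\d<1-1/\a$, this process has long memory with parameter $\d$ by
\cite{Astrauskas} (see also \cite[Section 4.1]{P13}). The
contribution of the second term to $S_n$ has scale parameter
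$(E'W_n^\a)^{1/\a}$, where
$$
W_n=\Big(\sum_I\Big|\sum_{j\in I}z_j\Big|^\a\Big)^{1/\a}
$$
and $I$ is as in (\ref{linear}). The $z_j$ are independent and
centered, so the von Bahr--Esseen inequality \cite{BE} gives
$E'|\sum_{j\in I}z_j|^\a\le2\sum_{j\in I}E'|z_j|^\a$. Thus
\begin{equation}\label{W}
E'W_n^\a\le Cn,
\end{equation}
and this contribution vanishes after division by $n^{1/\a+\d}$.

{\it Step 4: the examples in {\rm (ii)}.} Let $\d\in(\d_0,\d_2)$.
Then $\d<\mu$, which is equivalent to $b>\g$. We show that for almost
every $\omega$ the linear process with the filter $c_j(\omega)$ of
Step 3 has the required properties. This filter is almost surely in
$\ell^\a$.

By (\ref{W}) and the Borel--Cantelli lemma, almost surely
$W_{2^l}^\a\le l^22^l$ for all large $l$. By Minkowski's inequality
$W_{n+n'}\le W_n+W_{n'}$, so the binary expansion of $n$ gives
$W_n=O(n^{1/\a}\ln^2n)$. Now $W_n(\omega)$ is the scale parameter of
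the difference between the partial sums for the filters $c_j(\omega)$
and $j^{\d-1}$. Hence the process has long memory with parameter
$\d$.

Its $\a$-covariances are $Y_n(\omega)$. Split the sum $Y_n$ into two
parts according to the parity of $\lfloor j/n\rfloor$. Within each
part the pairs $\{j,j+n\}$ are disjoint, so the terms are
independent. By (\ref{Vbound}) they lie in $[0,n^{-b}]$, so the
variance of each part is at most $n^{-b}E'Y_n$. Bernstein's
inequality yields
$$
P'\big(|Y_n-E'Y_n|>\tfrac12E'Y_n\big)\le4\exp(-c\,n^bE'Y_n)
\le4\exp(-c\,n^{b-\g}).
$$
These probabilities are summable, so $Y_n\simeq n^{-\g}$ almost
surely. \halmos

Let us compare this with \cite{P13}. The filter $c_j=j^{-\beta}$,
$1/\a<\beta<1$, has $\g=\a\beta-1$ and $\d=1-\beta=\d_0$. So it has
the least memory which its $\a$-covariances allow among non-negative
filters. For power filters it was observed in \cite{P13} that the
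series $\sum|\rho_n|^{1/(\a-1)}$ diverges under long memory and
converges under short memory. This criterion does not extend to all
non-negative filters. Indeed, $(\a-1)(3-\a)=1-(2-\a)^2<1$, so we can
choose $\a-1<\g<1/(3-\a)$. Theorem \ref{thm5}(ii) then gives a linear
process with long memory for which the series converges.

\section{Extensions and open problems}

1) Inequality (\ref{pointwise}) can be integrated with respect to any
finite measure on the sphere. Hence Theorem \ref{thm1} also holds for
non-symmetric stable vectors and for vectors in their domains of
normal attraction, with the definitions of \cite[Section 5]{P13}. In
extreme value theory, for non-negative vectors, $\Lambda$ is known as
the tail pairwise dependence matrix \cite{CT}, usually taken with
$\a=2$. Up to normalization, $\rho$ is the extremal dependence
measure \cite{LR}.

\medskip
2) Let $\bX$ be an $S\a S$ element of $\ell^2$ with spectral measure
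$\G$ on the unit sphere. Apply (\ref{pointwise}) to the first $n$
coordinates and integrate. For every finitely supported $\bt$ this
gives
$$
\int(\bt,\bs)^2\,\G(d\bs)\le C_\infty\sum_{i,j}t_it_j\rho(X_i,X_j).
$$
So the $\a$-covariance operator discussed in \cite[Section 5]{P13} is
also controlled by the bivariate laws of the coordinates.

\medskip
3) Let $1<\a<2$, $0<\g<1$, and consider linear processes with
$\rho_n=O(n^{-\g})$ whose filters may take both signs. By Theorems
\ref{thm4} and \ref{thm5}, the supremum of $\bar\d$ over this class
lies between $\d_2$ and $\d_1$. These bounds coincide for
$\g\le1/(1+\a)$. We have not determined the supremum for larger $\g$.

\medskip
4) Theorem \ref{thm3} concerns only finite-dimensional distributions.
It would be interesting to know whether summability of
$\a$-covariances implies tightness of
$n^{-1/\a}\max_{k\le n}|S_k|$ when $1<\a<2$.

\end{document}
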